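# Supervised Clustering with Fewer Queries than Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

In supervised clustering, an algorithm proposes clusterings and a teacher answers with split and merge requests. Awasthi and Zadeh showed that a halving algorithm finds any $k$ clusters from a finite concept class $C$ with $k\log_2|C|$ queries. We give a deterministic algorithm that needs at most $0.662\,k\log_2|C|$ queries. It does not need to know $k$, and it runs in time polynomial in $|C|$ and the number of points. The constant is within 7% of the best possible, since no deterministic algorithm can replace it by a number below $0.619$. For the more general form of our bound, in which concepts carry prior weights, the constant is exactly optimal. We also show that halving can be forced to make $(1-o(1))\,k\log_2|C|$ queries, so the saving cannot be obtained by a better analysis of that algorithm. Finally, our bound carries over to the dynamic model.

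## 1 Introduction

The same data can often be clustered in several sensible ways. A collection of photographs may be grouped by place, by occasion or by the people in them, and only the owner knows which is wanted. The owner may be unwilling to label every photograph, yet can easily see that one album mixes two occasions, or that two albums belong together. Balcan and Blum [BB08] turned this kind of interaction into a query model. Each of the $k$ target clusters is a concept from a known class $C$. The algorithm proposes a clustering, and the teacher names a cluster to be split or two clusters to be merged. The teacher does not say how to carry out a split.

The basic question is how many queries suffice for an arbitrary class. Balcan and Blum proved a bound of $O(k^3\log|C|)$. Awasthi and Zadeh [AZ10, Theorem 2.1] lowered it to $k\log_2|C|$ with a *halving algorithm*. This algorithm maintains the version space of all surviving $k$-clusterings and discards at least half of it with each request. Emamjomeh-Zadeh and Kempe [EK17] later derived an $O(k\log|C|)$ bound within a general framework for learning from noisy feedback. Lelkes and Reyzin [LR15] gave efficient algorithms for some linear classes and cryptographic hardness results for other classes. Awasthi, Balcan and Voevodski [ABV17] studied algorithms that make only local changes. To our knowledge, the generic bound of [AZ10] has not been improved in the literature.

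One might try to improve it by counting the version space more carefully. Kane and Tao [KT17] for $k=3$, and Ivanisvili [Iva17, Theorem 1] in general, showed that a set has at most $|C|^{k/\beta_k}$ ordered partitions into $k\ge 2$ members of $C$, where
$$\beta_k=\frac{k\ln k-(k-1)\ln(k-1)}{\ln k}.$$
Hence halving makes at most $(k/\beta_k)\log_2|C|$ queries. However, this exponent is sharp and $\beta_k\to1$, so the gain disappears as $k$ grows. A different algorithm is needed.

### 1.1 Contributions

We give a generic algorithm that makes at most $0.662\,k\log_2|C|$ queries, or $0.662\,k\log_2(|C|/k)$ if $k$ is known (Theorem 2.1). This is below the bound of [AZ10] for every $k$. Its constant is also below the refined constant $1/\beta_k$ for every $k\ge6$, while for $k\le5$ the refined count gives the smaller constant.

The algorithm keeps one weight per concept, in place of a version space of up to $|C|^k$ clusterings. Its multiplicative updates follow Littlestone's Winnow [Lit88], and our potential is the unnormalized relative entropy used to analyze such updates [KW97, AW98]. Growing clusters until no two can be united follows the generic algorithms of [BB08, AZ10]. The new ingredient is to use the concepts that *cut* a proposed cluster as well as those that contain it. A split request certifies that at least two target concepts cut the cluster, so one update makes progress on both.

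We then prove three lower bounds. The weighted form of our bound is attained exactly on some classes (Theorem 3.1). In the unweighted setting, every deterministic algorithm needs $(0.619-o(1))\,k\log_2|C|$ queries on some classes (Theorem 3.2). We do not close the gap between $0.619$ and $0.662$. The halving algorithm can be made to use $(1-o(1))\,k\log_2|C|$ queries as $k$ grows, about one and a half times our bound (Theorem 3.3). Last, we extend the upper bound to the dynamic model of [AZ10] (Theorem 4.1).

## 2 The model

The algorithm receives a set $S$ of $m$ points and a finite class $C$. We identify each concept with the subset of $S$ that it defines. The unknown target $T\subseteq C$ is a partition of $S$ into $k$ nonempty clusters. A round has two steps.

1. The algorithm presents a partition of $S$ into any number of nonempty clusters, which need not belong to $C$.
2. The teacher issues one valid request. The request $split(h)$ is valid if $h$ meets at least two target clusters. The request $merge(h,h')$ is valid if $h\cup h'$ lies inside one target cluster.

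No request is valid exactly when the proposal equals $T$, and the interaction then ends. The teacher may choose adversarially among valid requests. As in [AZ10], the number of *queries* is the number of requests received. From now on, $\log$ has base 2.

### 2.1 A generic algorithm for any finite concept class

Let $p\in(0,1)$ solve $p=e(1-p)^2$, and let $q=1-p$. Taking logarithms shows that we may define
$$\gamma=\ln\frac1p+q=2\ln\frac1q-p. \tag{1}$$
Numerically, $p=0.5501\ldots$, $\gamma=1.0474\ldots$ and $(\ln 2)/\gamma=0.6617\ldots$.

A concept *cuts* a nonempty set $h$ if it contains some but not all of the points of $h$. The algorithm keeps a weight $w(c)\ge0$ for each concept, and all weights start positive. Let $w_{\rm in}(h)$ be the total weight of the concepts containing $h$, and let $w_{\rm cut}(h)$ be the total weight of those cutting $h$. The *score* of $h$ is
$$\sigma(h)=\frac{w_{\rm cut}(h)}{q}-\frac{w_{\rm in}(h)}{p}.$$
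Each round runs as follows.

1. Put every point in a cluster of its own.
2. While some two clusters $h,h'$ satisfy $\sigma(h\cup h')\le1$, replace them by their union.
3. Present the resulting clustering.
4. On $split(h)$, set the weight of each concept containing $h$ to zero, and divide the weight of each concept cutting $h$ by $q$.
5. On $merge(h,h')$, set the weight of each concept cutting $h\cup h'$ to zero, and divide the weight of each concept containing $h\cup h'$ by $p$.

For weights that are positive on $T$, define
$$\Phi_T(w)=\sum_{c\in C}w(c)+\sum_{c\in T}\Big(\ln\frac1{w(c)}-1\Big).$$

**Theorem 2.1.** *Started from positive weights $w_0$, the algorithm finds the target with at most $\Phi_T(w_0)/\gamma$ queries. In particular:*

- *with $w_0\equiv1/|C|$, it makes at most $0.662\,k\log|C|$ queries;*
- *with $w_0\equiv k/|C|$, it makes at most $0.662\,k\log(|C|/k)$ queries.*

*Each round takes $O(m^2|C|)$ arithmetic operations.*

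*Proof.* A single point is cut by no concept, so its score is at most $0$. By step 2, it follows that every presented cluster has score at most $1$, and that the union of any two presented clusters has score greater than $1$. We show that each request keeps the target weights positive and lowers $\Phi_T$ by at least $\gamma$.

Suppose the request is $split(h)$. The total weight changes by
$$\Big(\frac1q-1\Big)w_{\rm cut}(h)-w_{\rm in}(h)=p\,\sigma(h)\le p.$$
Since the request is valid, no target concept contains $h$, and at least two cut it. So no target weight decreases, and at least two are divided by $q$. Hence $\Phi_T$ falls by at least $2\ln(1/q)-p=\gamma$.

Suppose the request is $merge(h,h')$, and let $g=h\cup h'$. The total weight changes by
$$\Big(\frac1p-1\Big)w_{\rm in}(g)-w_{\rm cut}(g)=-q\,\sigma(g)<-q.$$
One target concept contains $g$, and the others are disjoint from it. So one target weight is divided by $p$ and the others do not change. Hence $\Phi_T$ falls by at least $\ln(1/p)+q=\gamma$.

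We always have $\Phi_T\ge0$, because $y-1-\ln y\ge0$ for all $y>0$. There are therefore at most $\Phi_T(w_0)/\gamma$ requests. For $w_0\equiv1/|C|$ the initial potential is $1+k(\ln|C|-1)\le k\ln|C|$. For $w_0\equiv k/|C|$ it is $k\ln(|C|/k)$. Both stated bounds follow from $(\ln2)/\gamma<0.662$.

For the running time, record for each cluster and each concept whether the concept contains, cuts or misses the cluster. The record and score of a union can be computed from the two records in $O(|C|)$ operations. Fewer than $2m$ clusters arise in a round, and each pair needs to be examined at most once. $\square$

Real arithmetic is not essential. With $p=0.5501$ and $q=0.4499$, both expressions in (1) exceed $1.0473$, and the same proof still gives the constant $0.662$. For the two uniform choices of $w_0$, all weights and scores are then rationals with $O(k\log|C|)$ bits.

If $C$ has VC-dimension $d$ with $1\le d\le m$, then by Sauer's lemma it defines at most $(em/d)^d$ subsets of $S$. This gives the following.

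**Corollary 2.2.** *Such a class can be clustered with at most $0.662\,kd\log(em/d)$ queries.*

## 3 Lower bounds

The bounds in this section concern deterministic algorithms. The teacher may therefore build the target during the interaction, provided that all its requests are valid for the final target.

### 3.1 The weighted bound is tight

Take $2n$ points $x_1,y_1,\dots,x_n,y_n$. For each $i$, let $C$ contain $\{x_i,y_i\}$ with initial weight $p$, and $\{x_i\}$ and $\{y_i\}$ with initial weight $q$ each. A target keeps each pair either together or apart. As in the weighted bound of Theorem 2.1, the algorithm is not told $k$.

**Theorem 3.1.** *For this class, $\Phi_T(w_0)/\gamma=n$ for every target $T$, and every deterministic algorithm can be forced to make $n$ queries. Hence $\gamma$ cannot be replaced by a larger constant in the bound $\Phi_T(w_0)/\gamma$.*

*Proof.* A pair kept together contributes $p+2q+\ln(1/p)-1=\gamma$ to $\Phi_T(w_0)$. A pair kept apart contributes $p+2q+2\ln(1/q)-2=\gamma$.

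Given a proposal, the teacher picks a pair $i$ that it has not yet decided. If the cluster of $x_i$ or of $y_i$ contains a point from another pair, it asks to split that cluster, which is valid for every target. If $\{x_i,y_i\}$ is a cluster, it decides that the pair is apart and asks for a split. Otherwise $\{x_i\}$ and $\{y_i\}$ are both clusters. It then decides that the pair is together and asks for a merge. Each request decides at most one pair, so the teacher can issue $n$ requests. $\square$

### 3.2 A lower bound in terms of $k\log|C|$

The preceding example says little about $k\log|C|$, because each of its clusters carries only a constant amount of information. We now let each cluster carry many bits. The teacher will color points by the first-fit rule, and the class will consist of the sets that have short descriptions in a suitable code.

**The code.** Let $\tau=0.3265$. For each *rank* $j\in\{1,\dots,10\}$, put
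$$\rho(j)=\min(j,8),\qquad u_j=3.6\,\tau^{\rho(j)},\qquad \ell_j(0)=\ln(1+u_j),\qquad \ell_j(1)=\ln\frac{1+u_j}{u_j}.$$
Then $e^{-\ell_j(0)}+e^{-\ell_j(1)}=1$. The appendix verifies that, for all $j$ and all $b\in\{0,1\}$,
$$\prod_{j=1}^{10}(1+u_j)<3.6,\qquad 0<\ell_j(b)<8,\qquad \ell_1(b)>\frac12,\qquad \ln\frac1\tau<1.1194. \tag{2}$$

**The class.** Fix integers $k\ge11$ and $L\ge1$, and let $n=2k(L+8)$. The points are $a_1,\dots,a_k$ and $x_1,\dots,x_n$. There are two kinds of concepts.

- The set $\{a_i\}\cup\{x_s:s\in A\}$ is a concept if $i<k$ and there are a rank $j$ and a possibly empty interval $I$, with $A\subseteq I\subseteq\{1,\dots,n\}$, such that
$$\sum_{s\in I}\ell_j(\mathbf 1[s\in A])\le L+8. \tag{3}$$
- The set $\{a_k\}\cup\{x_s:s>r\}$ is a concept for each $0\le r\le n$.

Fix $i$, $j$ and $I$, and write $\lambda(A)$ for the left side of (3). Since $\sum_{A\subseteq I}e^{-\lambda(A)}=1$, at most $e^{L+8}$ sets $A$ satisfy (3). There are at most $n^2$ intervals, so
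$$|C|\le10kn^2e^{L+8}+n+1\le44k^3(L+8)^2e^{L+8}. \tag{4}$$

**The coloring.** The point $a_i$ has color $i$. At any time ten colors are *active*, one holding each rank. Initially color $j$ holds rank $j$, and colors $11,\dots,k-1$ are in reserve. Color $k$ is never active. Every color has a *load*, initially zero.

The teacher gives active colors to $x_1,x_2,\dots$ in order. Each time it colors a point, the following happens.

1. For every $j$, the load of the color holding rank $j$ grows by $\ell_j(1)$ if the point received that color, and by $\ell_j(0)$ otherwise.
2. Every active color with load at least $L$ retires and passes its rank to a color from the reserve.
3. If the reserve is too small for this, the coloring *ends*, and all remaining points receive color $k$.

Note that a color never changes rank. By (2), every load stays below $L+8$, and each point given an active color adds more than $1/2$ to the total load. So fewer than $n$ points ever receive active colors, and the teacher cannot run out of points before the coloring ends.

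When the coloring ends, its $k$ color classes are concepts. For $i<k$, take $I$ to be the indices of the points colored while $i$ was active, so that the left side of (3) is the load of $i$. Also, at least $k-10$ colors have then reached load $L$, so the total load is at least $(k-10)L$.

**The teacher.** Let $x$ denote the first uncolored point. The teacher keeps a list of *promises*. A promise $(v,y)$ says that $v$ and $y$ will have different colors. In every promise, $v$ precedes $y$ in the order $a_1,\dots,a_k,x_1,\dots,x_n$. Let $d(y)$ count the promises with second entry $y$, including repetitions.

A rank is *free* if its color differs from the color of $v$ for every promise $(v,x)$. If $d(x)\le8$, the smallest free rank is at most $d(x)+1$. Until the coloring ends, the teacher handles each proposal as follows.

1. While $d(x)\ge8$, color $x$ and pass to the next point. Use the color of the smallest free rank if $d(x)=8$, and the color of rank 10 if $d(x)>8$.
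2. Now $d(x)\le7$. Let $i$ be the color of the smallest free rank. Let $h$ and $h'$ be the proposed clusters containing $x$ and $a_i$. Apply the first case that fits.
   - (a) The cluster $h$ contains a point $y\ne x$. Promise $(y,x)$ if $y$ is colored, and $(x,y)$ if it is not. Request $split(h)$.
   - (b) The cluster $h'$ contains an uncolored point $y$. Promise $(a_i,y)$ and request $split(h')$.
   - (c) The cluster $h'$ contains a point whose color is not $i$. Request $split(h')$.
   - (d) Otherwise, give $x$ the color $i$ and request $merge(h,h')$.

**Theorem 3.2.** *On this class, every deterministic algorithm can be forced to make at least $(k-10)L/1.1194$ queries, even if it knows $k$. When $k\to\infty$ and $L/\log k\to\infty$, this is at least $(0.619-o(1))\,k\log|C|$.*

*Proof.* First consider a play in which the coloring ends, and let the target consist of the color classes. We claim that every promise is kept.

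Call a point *examined* if it plays the role of $x$ in some execution of step 2. At that time $d(x)\le7$, and each request adds at most one promise. An examined point is therefore colored either in case (d), or in step 1 with $d(x)=8$. In both cases it gets the color of a free rank, and this rank is at most 9.

Consider a promise $(v,y)$. It is made before $y$ is colored, so it is kept if $y$ is colored by the smallest-free-rank rule. Otherwise $y$ receives a color of rank 10 or the color $k$, and $y$ was never examined. The promise was then made in case (a) with $v$ the examined point, or in case (b) with $v=a_i$ for a color $i$ of rank at most 8. So the color of $v$ has rank at most 9 and differs from the color of $y$. This proves the claim. Hence the requests in cases (a) and (b) are valid. Those in cases (c) and (d) are valid by construction.

Next we count the requests. Charge a request that creates a promise to the second entry of that promise. Charge a merge request to the point it colors. No request is charged twice. A point colored with rank $j$ in case (d) has $d(x)+1\ge j$ charges, and a point colored in step 1 has at least 8. So every point colored with rank $j$ has at least $\rho(j)$ charges. By (2), coloring such a point increases the total load by
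$$\sum_{j'=1}^{10}\ln(1+u_{j'})-\ln u_j<\ln3.6-\ln u_j=\rho(j)\ln\frac1\tau<1.1194\,\rho(j).$$
The final total load is at least $(k-10)L$. Hence there were at least $(k-10)L/1.1194$ requests.

It may instead happen that this many requests are issued before the coloring ends. In that case, continue the teacher's procedure privately against proposals consisting of singletons. Step 2 then always uses case (d), so the coloring ends. The argument above yields a target for which all the actual requests are valid.

The last assertion follows because (4) gives $\ln|C|\le L+O(\log(kL))$, and $(\ln2)/1.1194>0.619$. $\square$

### 3.3 A lower bound for the halving algorithm

The algorithm of [AZ10] keeps the set $VS$ of $k$-clusterings from $C$ that agree with all requests so far. Call a set of points *admissible* if it lies inside a cluster for at least half of the members of $VS$. The algorithm forms its proposal by repeatedly taking a largest admissible set of unassigned points.

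**Theorem 3.3.** *Fix $k\ge3$ and $\delta>0$, and let $r=k-1$. There are arbitrarily large classes on which the halving algorithm can be forced to make at least*
$$(1-\delta)\,\frac{r\ln r}{1+\ln r}\,\log|C|$$
*queries.*

*Proof.* Fix $\varepsilon\in(0,1)$, let $s$ be large, and let $Y$ be a set of $rs$ points. For a family $F$ of $s$-element subsets of $Y$, let $\nu(F)$ count the ordered partitions of $Y$ into $r$ members of $F$. Put $\nu^*=(r/\varepsilon)^r$. If $\nu(F)\ge\nu^*$, then $|F|\ge\nu(F)^{1/r}\ge r/\varepsilon$. By averaging, some member of $F$ then occurs in at most an $\varepsilon$ fraction of these partitions.

Let $F_0$ contain all $s$-element subsets of $Y$. Given $F_t$ with $\nu(F_t)\ge2\nu^*$, delete least-used members one at a time until the count is at most $\nu(F_t)/2$. Call the result $F_{t+1}$. Then
$$\frac{1-\varepsilon}2\,\nu(F_t)\le\nu(F_{t+1})\le\frac12\,\nu(F_t). \tag{5}$$
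Stop at the first index $n$ with $\nu(F_n)<2\nu^*$. By (5), $\nu(F_n)>0$. Stirling's formula gives $\nu(F_0)=(rs)!/(s!)^r=e^{rs\ln r-O(\log s)}$. So $n=O(s)$ and
$$n\ge\frac{rs\ln r-O(\log s)}{\ln(2/(1-\varepsilon))}. \tag{6}$$

Let $\Omega=\{1,\dots,k\}^{\{0,\dots,n\}}$ and $G_{t,i}=\{\omega\in\Omega:\omega_t=i\}$. The point set is the disjoint union of $Y$ and $\Omega$. For each $t\in\{0,\dots,n\}$, the class contains $G_{t,k}$ and all sets $G_{t,i}\cup A$ with $i\le r$ and $A\in F_t$. Since $|F_0|\le(er)^s$,
$$\ln|C|\le s(1+\ln r)+O(\log s). \tag{7}$$
Concepts with different values of $t$ intersect. A clustering from $C$ therefore uses a single $t$, with exactly one concept for each $i$. Let $V_t$ be the set of clusterings that use $t$, so that $|V_t|=\nu(F_t)$. Choose any target in $V_n$.

We show by induction that the teacher can ensure $VS=V_t\cup\dots\cup V_n$ after $t$ requests, for each $t\le n$. This holds for $t=0$. Suppose it holds for some $t<n$. By (5), $V_t$ is a strict majority of $VS$, so $G_{t,k}$ is admissible. Also, every admissible set lies inside a cluster of some member of $V_t$, and hence is either contained in $G_{t,k}$ or disjoint from it. Since the algorithm takes largest admissible sets, $G_{t,k}$ is one of its clusters.

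The teacher requests $split(G_{t,k})$. This set meets every cluster of every member of $V_{t+1}\cup\dots\cup V_n$. The request is thus valid, and it removes exactly $V_t$.

The algorithm therefore makes at least $n$ queries. The theorem follows from (6) and (7), taking $\varepsilon$ small and then $s$ large. $\square$

## 4 Dynamic model

In the dynamic model of [AZ10], the concepts are subsets of a space $X$, and the target partitions $X$ into $k$ of them. Each round brings an arbitrary set of $m$ points, which the algorithm must cluster. The teacher may issue a valid request or stay silent, and the cost is the total number of requests.

We run the algorithm of Section 2.1 on the points of the current round. The weights start at $1/|C|$ and are carried from each round to the next.

**Theorem 4.1.** *In the dynamic model, the algorithm receives at most $0.662\,k\log|C|$ requests in total. It evaluates concepts only on the points it is shown.*

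*Proof.* Scores and updates depend only on how the concepts meet the current points. It remains true that a validly split cluster is contained in no target concept and is cut by at least two. Likewise, a validly merged union lies in one target concept and misses the others. So each request lowers $\Phi_T$ by at least $\gamma$, as in the proof of Theorem 2.1. Silent rounds leave $\Phi_T$ unchanged, and $0\le\Phi_T\le k\ln|C|$ throughout. $\square$

For $m=2$, this is a mistake bound for predicting online whether two points share a cluster, the similarity prediction problem studied in [GHP13].

## 5 Conclusions and open problems

We lowered the generic query bound for supervised clustering from $k\log|C|$ to $0.662\,k\log|C|$. The weighted form of the new bound is exactly tight, and the unweighted form is tight to within 7% for deterministic algorithms. We leave the following questions open.

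1. What is the best constant in front of $k\log|C|$ that holds for all $k$ and $C$? It lies between $0.619$ and $0.662$.
2. Can a randomized algorithm achieve a constant below $0.619$ in expectation, when the target is fixed in advance?
3. How much of the saving survives when a constant fraction of the requests are invalid, as in [EK17]?

## 6 Appendix

### 6.1 The constants in the upper bound

The equation $1-q=eq^2$ gives $q=(\sqrt{1+4e}-1)/(2e)=0.44986\ldots$. Hence $p=0.55013\ldots$ and $\gamma=1.04746\ldots$. For the rational choice $p=0.5501$, the two expressions in (1) are $1.04755\ldots$ and $1.04735\ldots$.

For the comparison in Section 1.1, we have $\beta_6=1.5087\ldots$ and $\beta_7=1.4753\ldots$. For $k\ge8$ we have $\beta_k<1+1/\ln k<1.49$. All of these are below $1/0.662=1.5105\ldots$.

### 6.2 Verification of (2)

The values $u_j$ satisfy the following upper bounds.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8, 9, 10 |
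|---|---|---|---|---|---|---|---|---|
| $u_j\le$ | 1.1754 | 0.38377 | 0.12531 | 0.04092 | 0.01336 | 0.00437 | 0.00143 | 0.00047 |

Multiplying gives $\prod_j(1+u_j)<3.5991$. Since $0.00046<u_j\le1.1754$, every $\ell_j(b)$ is positive and less than $\ln2175<8$. Finally, $\ell_1(0)=0.777\ldots$, $\ell_1(1)=0.615\ldots$ and $\ln(1/\tau)=1.11932\ldots$.
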